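# The price of anarchy of learning the revenue-maximizing multi-item auction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller of $m$ items who learns the bid distributions of $n$ strategic bidders and runs the Bayesian incentive compatible auction that maximizes her revenue for these distributions. Values are additive, bounded and independent across bidders. With one item, this game is known to reduce to a first price auction, so its equilibria keep a constant fraction of the optimal welfare. We show that with several items the price of anarchy is $\Theta(\sqrt{\min(n,m)})$. The upper bound holds for every way of breaking ties between optimal auctions. The lower bound is an exact Nash equilibrium when ties are broken in favor of the bidders, and an arbitrarily accurate approximate equilibrium under any tie-breaking. In approximate equilibrium, the seller can also earn a factor $\Omega(\sqrt{\min(n,m)})$ less than with second price auctions without reserve.

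## 1 Introduction

Platforms that sell many goods to the same buyers every day can fit their auction to past bids. Automated mechanism design supplies the tools, from linear programming (Conitzer & Sandholm, 2002; Cai et al., 2012) to neural networks (Dütting et al., 2019). These tools treat the data as true values, although the data come from bidders who know how it will be used.

Nedelec, El Karoui and Perchet (2019) showed that one such bidder can gain a great deal in single-item auctions. They read this as support for the doctrine of Wilson (1987) and questioned automated design in general. Yet with one item, the market as a whole suffers little when all bidders play against the Myerson auction: welfare stays within a small constant factor of the optimum. This leaves open the case for which automated design was developed. How much can be lost when the seller optimizes over all multi-item auctions?

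We determine the answer up to a constant factor. The loss is unbounded, even for additive bidders.

### 1.1 Framework

We use the steady-state model of Tang & Zeng (2016) and Nedelec et al. (2019). Each bidder commits to a strategy that maps her values to bids. The seller observes the resulting bid distributions, takes them for value distributions, and chooses an optimal mechanism. Each bidder evaluates the outcome with her true values.

Here values and bids are vectors, and strategies may be randomized. The seller optimizes over all Bayesian incentive compatible and interim individually rational mechanisms. The *price of anarchy* is the largest ratio of the optimal welfare to the welfare of a Nash equilibrium between the bidders, over all markets and tie-breaking rules. We write $d=\min(n,m)$.

### 1.2 Contributions

We first prove that every equilibrium keeps at least a fraction $1/(12\sqrt d)$ of the optimal welfare (Theorem 1). This holds for bounded additive values that are independent across bidders, with any correlation across items and any tie-breaking.

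We then construct, for all large $d$, an equilibrium that keeps at most a fraction $200/\sqrt d$ (Theorem 2). No deviation is profitable, whichever optimal mechanism the seller answers it with. At the equilibrium itself, she picks the optimal mechanism that all bidders prefer. An arbitrarily small perturbation removes this condition, at the cost of an arbitrarily small error in the equilibrium.

The loss arises because items that are additive for every bidder can be complements for the seller. In the construction, she uses many cheap items to tell two kinds of bids apart, and the test fails if any one pair of these items is missing. A bidder who wants a single pair must then pay for the loss of the whole test. A seller who optimizes item by item creates no such effect, and her price of anarchy is constant.

Finally, we give approximate equilibria in which the optimal auction earns only a fraction $O(1/\sqrt d)$ of the revenue of second price auctions without reserve (Corollary 1).

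### 1.3 Related work

For one item, Tang & Zeng (2016) proved that the game induced by the auction of Myerson (1981) is strategically equivalent to the first price auction. Equilibria of the latter keep a fraction $1-1/e^2$ of the optimal welfare (Jin & Lu, 2022). Explicit single-item strategies appear in Abeille et al. (2018) and Nedelec et al. (2018; 2019). Deng et al. (2020) treat sponsored search, where values are still one-dimensional.

With several goods, Dawkins et al. (2021) study a single buyer who imitates a value function against a price-setting seller. Nedelec et al. (2021) learn profitable strategies numerically against neural multi-item auctions. We know of no published bound on equilibrium welfare when the seller optimizes over multi-item mechanisms.

Our proofs use several known ideas. The upper bound follows the smoothness method of Syrgkanis & Tardos (2013). Lemma 1 uses the description of virtual values by flows due to Cai et al. (2016). Carroll (2017) also builds a distribution to fit such a dual certificate, for a different purpose. Lemma 2 adapts the matching technique of Hartline et al. (2011) and Bei & Huang (2011), in the discounted form of Daskalakis & Weinberg (2012) and Rubinstein & Weinberg (2015).

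Hart & Nisan (2025) give a sharp form of the square-root continuity of revenue, and note that a rare, slightly lower value is costly to the seller. Our lower bound combines this effect with secret sharing by parity and with the thresholded virtual values of Nedelec et al. (2018).

## 2 The game between the bidders

### 2.1 Notations and setting

Bidder $i$ has a bounded random value $X_i\in\mathbb R_+^m$, and values a set $S$ of items at $X_i\cdot\mathbf 1_S$. The $X_i$ are independent. A strategy $\beta_i$ is a measurable, possibly randomized map from values to a bounded subset of $\mathbb R_+^m$. Bidders randomize independently, so the bids $B_i=\beta_i(X_i)$ are independent.

A mechanism maps bid profiles to random allocations and payments. When bidder $i$ bids $b$, let $q_i(b)\in[0,1]^m$ be her probabilities of receiving the items and $p_i(b)$ her expected payment. We call $(q_i,p_i)$ her *interim rule* and $s_i(b)=b\cdot q_i(b)-p_i(b)$ her *apparent surplus*. The mechanism is *truthful* for the bid distributions if, for every $i$,

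$$s_i(b)\ge\max\{0,\ b\cdot q_i(b')-p_i(b')\}$$

for all $b,b'$ in a set of full measure under the law of $B_i$. These inequalities are preserved by nonnegative combinations of interim rules.

Let $R$ be the maximal revenue of a truthful mechanism, and $R_{-i}$ the same quantity without bidder $i$. The seller can always drop a bidder and simulate her bid. Hence $R_{-i}\le R$, and the bidders other than $i$ pay at most $R_{-i}$ in any truthful mechanism. In particular, expected payments in an optimal mechanism are nonnegative.

The maximum is attained. Indeed, once bidders with negative expected payment are dropped, truthfulness bounds the interim payments. The seller then maximizes a continuous linear function over a bounded closed convex subset of $L^2$.

A *tie-breaking rule* selects an optimal mechanism for each profile of bid distributions. It defines the utilities and the welfare

$$U_i=\mathbb E\big[X_i\cdot q_i(B_i)-p_i(B_i)\big],\qquad W=R+\sum_iU_i .$$

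The optimal welfare is $\mathrm{OPT}=\sum_k\mathbb E\max_iX_{ik}$. A profile of strategies is a *$\xi$-equilibrium* if no bidder gains more than $\xi$ by changing her strategy. It is a Nash equilibrium if $\xi=0$.

### 2.2 Bids with prescribed virtual values

With one item, a bidder obtains an increasing virtual value $h$ by bidding $\mathbb E[h(X)\mid X\ge x]$. We need a vector form of this device.

**Lemma 1.** *Let $w_1,\dots,w_J>0$ sum to one. Let $\psi_j,q_j\in\mathbb R^m_+$ and $c_j\in\mathbb R$ satisfy*

$$\psi_j\cdot q_j-c_j\ge\max\{0,\ \psi_j\cdot q_l-c_l\}\qquad\text{for all }j,l.$$

*Then there are bids $b_j$ in the convex hull of $\psi_1,\dots,\psi_J$ and payments $p_j$ such that:*

1. *the rule $(q_j,p_j)_j$ is truthful for the bids $b_j$, and $\sum_jw_jp_j=\sum_jw_j\,\psi_j\cdot q_j$;*
2. *every rule $(q'_j,p'_j)_j$ that is truthful for the bids $b_j$ satisfies $\sum_jw_jp'_j\le\sum_jw_j\,\psi_j\cdot q'_j$.*

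The proof is a fixed point argument, given in Appendix A.1.

### 2.3 The cost of setting items aside

The next lemma bounds the revenue lost by imposing reserve prices on some items. The bound does not depend on the number of bidders. For $\rho\in\mathbb R_+^m$, write $\rho(S)=\sum_{k\in S}\rho_k$.

**Lemma 2.** *Consider bidders with optimal revenue $R'$. For every $\rho\in\mathbb R^m_+$, every set $S$ of items and every $\eta>0$, there is a truthful mechanism with revenue at least $(1-\eta)R'-\rho(S)/\eta$ that never gives an item $k\in S$ to a bidder who bids at most $\rho_k$ on it.*

The proof is in Appendix A.2.

## 3 A welfare guarantee for every equilibrium

**Theorem 1.** *In the setting of Section 2.1, under any tie-breaking rule, every $\xi$-equilibrium satisfies*

$$\mathrm{OPT}\le12\sqrt d\,(W+n\xi).$$

*Proof.* **A deviation.** Let $a_{ik}$ be the probability that bidder $i$ has the highest value for item $k$, with ties broken by index. Thus $\sum_ia_{ik}=1$. From $X_i$ and private randomness, form a set $S_i$ that contains $k$ when $X_{ik}$ is in its top quantile of mass $a_{ik}$. There are then thresholds $\tau_{ik}$ with $X_{ik}\ge\tau_{ik}$ if $k\in S_i$ and $X_{ik}\le\tau_{ik}$ otherwise. A top quantile maximizes the expectation among events of its probability, so

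$$\sum_i\mathbb E[X_i\cdot\mathbf 1_{S_i}]\ge\mathrm{OPT}.\tag{1}$$

Apply Lemma 1, indexed by the sets $S$ with $w_S=\mathbb P(S_i=S)>0$, to

$$\psi_S=\tfrac12\mathbb E[X_i\mid S_i=S],\qquad q_S=\tfrac12\mathbf 1_S,\qquad c_S=\tfrac14\sum_{k\in S}\tau_{ik}.$$

The hypothesis holds because $\sum_{k\in S'}(\mathbb E[X_{ik}\mid S_i=S]-\tau_{ik})$ is maximal, over all sets $S'$, at $S'=S$. Let $\beta_i^\sharp$ be the strategy that bids $b_{S_i}$.

Fix any profile $\beta$, with revenue $R$. Let $U_i^\sharp$ and $P_i^\sharp$ be the utility and expected payment of bidder $i$ when she alone switches to $\beta_i^\sharp$. By part 2 of Lemma 1, she pays at most half of the value she receives. Hence $U_i^\sharp\ge P_i^\sharp$.

**The deviator pays a lot.** Let $\rho_k$ be a median of $\max_jB_{jk}$ under $\beta$. Offering each item $k$ to the bidders in turn at price $\rho_k$ is truthful, so

$$\sum_k\rho_k\le2R.\tag{2}$$

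After the deviation, the seller could proceed as follows. She draws $S$ from the conditional law of $S_i$ given the bid of $i$. She runs the mechanism of Lemma 2 on the other bidders, with the set $S$ and some parameter $\eta_S$.

Each $k\in S$ is then unsold when all other bids on it are at most $\rho_k$, which has probability at least $1/2$. So she can give each $k\in S$ to bidder $i$ with probability exactly $1/2$, and charge her $p_S$. This mechanism is truthful, and its revenue is at least

$$\tfrac14\mathbb E[X_i\cdot\mathbf 1_{S_i}]+R_{-i}-\mathbb E\big[\eta_{S_i}R_{-i}+\rho(S_i)/\eta_{S_i}\big].$$

An optimal mechanism earns at least this much, and collects at most $R_{-i}$ from the other bidders. Optimizing each $\eta_S$ and using $R_{-i}\le R$ gives

$$U_i^\sharp\ge P_i^\sharp\ge\tfrac14\mathbb E[X_i\cdot\mathbf 1_{S_i}]-2\sqrt R\;\mathbb E\sqrt{\rho(S_i)}.\tag{3}$$

**Summing over bidders.** We have $\sum_i\mathbb E\rho(S_i)=\sum_k\rho_k$. By concavity and (2), $\sum_i\mathbb E\sqrt{\rho(S_i)}\le\sqrt{2nR}$. By subadditivity of the square root, the same sum is at most $\sum_k\sqrt{\rho_k}\le\sqrt{2mR}$. With (1) and (3), this yields

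$$\sum_iU_i^\sharp\ge\tfrac14\mathrm{OPT}-2\sqrt{2d}\,R.\tag{4}$$

In a $\xi$-equilibrium, $U_i+\xi\ge U_i^\sharp$. Also $U_i+\xi\ge0$, since a bidder can always bid zero. Therefore

$$\mathrm{OPT}\le4\sum_i(U_i+\xi)+8\sqrt{2d}\,R\le12\sqrt d\,(W+n\xi).\qquad\square$$

**Remark.** The strategy $\beta_i^\sharp$ does not depend on $\beta$, and (4) holds for every profile. So the bound also holds for the average welfare of any finite sequence of profiles in which each bidder has average regret at most $\xi$ against every fixed strategy.

**Remark.** If the seller optimizes a separate auction for each item, the game splits into $m$ single-item games. Theorem 1 with $m=1$ then bounds the price of anarchy by a constant.

## 4 An equilibrium that matches the guarantee

Our main result is that the factor $\sqrt d$ is necessary.

**Theorem 2.** *For all $n,m$ with $d=\min(n,m)$ large enough, there is a market with the following properties. Each bidder in it has at most two possible value vectors, and values are independent across bidders and items.*

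*(a) There are a profile $\beta$ and an optimal mechanism $\mathcal M^*$ for it with $W\le200\,\mathrm{OPT}/\sqrt d$, such that no bidder can exceed her utility in $\mathcal M^*$ by any strategy, whichever optimal mechanism the seller then uses. Thus $\beta$ is a Nash equilibrium for every tie-breaking rule that selects $\mathcal M^*$.*

*(b) For every $\xi>0$, there is a profile that is a $\xi$-equilibrium with $W\le200\,\mathrm{OPT}/\sqrt d$ under every tie-breaking rule.*

Applied to the unchanged strategy, (a) shows that $\mathcal M^*$ is a best optimal mechanism for every bidder. The low welfare is therefore not caused by hostile tie-breaking.

### 4.1 The market and the strategies

Fix a large integer $r$ and set

$$N=r^2,\qquad h=\frac1r,\qquad\delta=\frac{100}N,\qquad\varepsilon=\frac1{16(1-\delta)},\qquad V=\frac{\varepsilon r}2 .$$

The items are $N$ *slots* and $N$ pairs of *tokens* $(k,0),(k,1)$, for $1\le k\le N$. There are three *incumbents* for each slot and one *entrant* for each pair.

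**Values.** An incumbent values her own slot at $1$ or $5$, with equal probabilities. All other values for slots are zero. Every bidder values every token at $\varepsilon$, except that entrant $k$ values each token of pair $k$ at $\varepsilon+V$.

**Bids.** An entrant always bids $\varepsilon$ on every token and $0$ on every slot. To describe the incumbents' bids, we use an index $\pi\in\{e,o\}$, for even and odd, and the constants

$$\theta_e=1-h,\quad\theta_o=h,\quad\lambda_e=1-h^2,\quad\lambda_o=\lambda_e+h,\quad w_\pi=\theta_\pi\lambda_\pi/2 .$$

They satisfy $w_e+w_o=1/2$. An incumbent bids $0$ on all slots but her own.

- If her value is $5$, she makes a *high bid*. She draws a *rank* $u$ uniformly in $(1/2,1)$. She bids $t(u)=5-1/u$ on her slot and $\varepsilon$ on every token.
- If her value is $1$, she makes a *low bid*. She draws a parity $\pi$ with probability $2w_\pi$, then a uniform *code* $a\in\{0,1\}^N$ whose sum has parity $\pi$. She bids $3-\lambda_\pi$ on her slot, $\varepsilon$ on the tokens $(k,a_k)$, and $0$ on the other tokens.

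Odd bids are thus rare, and lower than even bids by $h$ on the slot.

Define the *virtual value* of a bid as $\psi=1$ for low bids, and as

$$\psi(u)=t(u)-(1-u)t'(u)=5-1/u^2$$

for high bids. Let $A$ be the expected maximum of three independent copies of $\psi$.

### 4.2 Every pair of tokens is pivotal

The seller would like to serve odd bids without letting even bids imitate them. She can do so by attaching the tokens of the code to the offer made to an odd bid. An even bid has a different code, so it would pay for a token on which it bids zero. But if pair $k$ is missing, every odd code has an even neighbor that agrees with it on all remaining pairs. The next lemma quantifies this.

For an incumbent, we now write $q$ for her interim probability of getting her own slot. Let $P$ be her expected payment, $T$ her expected number of tokens, and $T^k$ her expected number of tokens from pair $k$. Let $Q$ be the probability that she makes a low bid and gets her slot.

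**Lemma 3.** *For every truthful mechanism and every incumbent who bids as above, there is a number $\Delta\ge0$ such that*

$$P\le\mathbb E[\psi q]+\varepsilon T-\Delta\qquad\text{and}\qquad\Delta\ge\tfrac h2Q-VT^k\quad\text{for all }k.$$

*Proof.* Let $q_\pi$ and $s_\pi$ be the averages of $q$ and of the apparent surplus over the codes of parity $\pi$.

High bids differ only in their slot coordinate. So $q(u)$ is nondecreasing and $s(u)=s_H+\int_{1/2}^uq\,t'$ for some $s_H\ge0$. High bids value each token at least as much as low bids do. Letting $u$ decrease to $1/2$ in the constraints against imitating a low bid therefore gives

$$\sigma_\pi:=s_H-s_\pi-\lambda_\pi q_\pi\ge0 .$$

The payment equals the declared value of the allocation minus the apparent surplus. Tokens contribute at most $\varepsilon T$ to the declared value. By Fubini's theorem, $\int_{1/2}^1(tq-s)=\int_{1/2}^1\psi q-s_H/2$. The first inequality thus holds with

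$$\Delta=\frac{s_H}2-\sum_\pi w_\pi\big((2-\lambda_\pi)q_\pi-s_\pi\big)=\sum_\pi\theta_\pi\Big(\big(1-\tfrac{\lambda_\pi}2\big)\sigma_\pi+s_\pi\Big).\tag{5}$$

In particular, $\Delta\ge h\sigma_o/4+s_e/2\ge0$.

Flipping coordinate $k$ is a bijection from even codes to odd codes. Averaging the incentive constraints along this bijection gives

$$s_e\ge s_o+hq_o-\varepsilon T^k/w_o .$$

Moreover, $Q=\sum_\pi\theta_\pi\lambda_\pi q_\pi/2\le s_H/2$ and $h^2/2\le w_o\le h$. Hence

$$\varepsilon T^k\ge\frac{h^2}2(s_H-s_o-\sigma_o)+w_o(s_o-s_e)\ge h^2Q-\frac{h^2}2\sigma_o-hs_e\ge h^2Q-2h\Delta .$$

Dividing by $2h$ gives the second inequality. $\square$

**Lemma 4.** *Suppose that all incumbents bid as above. In a truthful mechanism, let $z_k$ be the expected number of tokens of pair $k$ that do not go to incumbents. Then, summing over incumbents,*

$$\sum P\le NA+\varepsilon\sum T-V\max_k\,(z_k-2\delta)^+ .$$

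*Proof.* The three bids for a slot are all low with probability $1/8$. Each time the slot goes to none of the three in that event, a virtual value of $1$ is lost. So $\sum\mathbb E[\psi q]\le NA-(N/8-\sum Q)^+$.

By Lemma 3, $\sum P\le NA+\varepsilon\sum T-\Gamma$, where $\Gamma=\sum\Delta+(N/8-\sum Q)^+\ge0$. For every $k$,

$$\Gamma\ge\sum\Delta+\frac h2\Big(\frac N8-\sum Q\Big)\ge\frac{hN}{16}-V(2-z_k)=V(z_k-2\delta),$$

because $hN/16=2V(1-\delta)$. $\square$

### 4.3 The seller's answer

Let $R^*=NA+2N\varepsilon$. An entrant pays at most $\varepsilon$ per token, so Lemma 4 shows that no truthful mechanism earns more than $R^*$.

**Lemma 5.** *There is a truthful mechanism $\mathcal M^*$ with revenue $R^*$ in which:*

- *each slot goes to one of its incumbents with the highest virtual value;*
- *each incumbent pays $\mathbb E[\psi q]+\varepsilon T$;*
- *each token of pair $k$ goes to an incumbent with probability $1-\delta$, and otherwise to entrant $k$ at price $\varepsilon$.*

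The mechanism is constructed in Appendix B.1. In $\mathcal M^*$, an entrant has utility $2\delta V$. A high bid of rank $u$ wins with probability $u^2$, so an incumbent has utility

$$\int_{1/2}^1(5-\psi(u))\,u^2\,du=\tfrac12 .$$

### 4.4 No bidder can gain

**Lemma 6.** *If an entrant alone changes her strategy, her utility is at most $2\delta V$ in every optimal mechanism.*

*Proof.* Let entrant $k$ deviate, and let $T$ be her expected number of tokens. The seller can still earn $R^*$, by running $\mathcal M^*$ and selling the deviator's share to another entrant. By Lemma 4, the other bidders pay at most $R^*-\varepsilon T-V(z_k-2\delta)$. So the deviator pays at least $\varepsilon T+V(z_k-2\delta)$. Her allocation is worth at most $\varepsilon T+Vz_k$ to her. $\square$

**Lemma 7.** *Let an incumbent alone change her strategy. In any optimal mechanism, let $z$ be her interim probability of getting her slot, as a function of her bid. Then*

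$$P\ge\varepsilon T+\mathbb E\max(z,\,5z-1).$$

*Consequently, her utility is at most $1/2$.*

**Sketch of proof.** The seller can scale down the deviator's allocation and payment by a factor $1-\eta$, and resell what is freed. The spare fraction $\delta$ of each token lets her do so truthfully, at the full virtual value of the other bidders. By optimality, this cannot raise her revenue, which bounds $P$ from below. The complete proof is in Appendix B.2.

### 4.5 Proof of Theorem 2

Take $r=\lfloor\sqrt d/2\rfloor$. The construction uses $4N\le n$ bidders and $3N\le m$ items. Add worthless items, on which everyone bids zero, and bidders who have zero values and bid zero. Zero bids bring no revenue, so the lemmas are unaffected. An added bidder cannot gain, since her expected payment in an optimal mechanism is nonnegative.

(a) Lemmas 4 and 5 show that $\mathcal M^*$ is optimal, and Lemmas 6 and 7 rule out all deviations. For large $r$,

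$$\mathrm{OPT}\ge2NV\ge r^3/16,\qquad W\le5N+2N\varepsilon+2\delta VN\le6r^2.\tag{6}$$

So $W/\mathrm{OPT}\le96/r\le200/\sqrt d$.

(b) Let each entrant raise her bids on her own pair to $\varepsilon+\zeta$, where $0<\zeta<V/N$. Charging these prices in $\mathcal M^*$ earns $R^*+2\delta N\zeta$. By Lemma 4, every truthful mechanism earns at most

$$R^*+\zeta\sum_kz_k-V\max_k\,(z_k-2\delta)^+ .$$

Thus every optimal mechanism has $z_k\le2\delta$ for all $k$. To earn $R^*+2\delta N\zeta$, it must do all of the following:

- give each slot to an incumbent with the highest virtual value;
- charge each incumbent $\mathbb E[\psi q]+\varepsilon T$;
- give entrant $k$ an expected $2\delta$ tokens of pair $k$;
- charge the entrants their bids.

The utilities are therefore $1/2$ and $2\delta(V-\zeta)$ under every tie-breaking rule, and (6) still holds.

In the proofs of Lemmas 6 and 7, the comparison mechanisms remain truthful. The upper bounds on the other bidders' payments increase by at most $2N\zeta$. So no deviation gains more than $2N\zeta+2\delta\zeta$, which is below $\xi$ for small $\zeta$. $\square$

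### 4.6 Consequence for the seller's revenue

**Corollary 1.** *For all large $d$, there are a market and a profile with the following properties under every tie-breaking rule. The seller's revenue $R$ is $O(1/\sqrt d)$ times the revenue of separate second price auctions without reserve, under truthful bidding. The bidders' largest gains from unilateral deviations, summed over all bidders, are $O(R/\sqrt d)$.*

*Proof.* Take $r=\lfloor\sqrt{d/5}\rfloor$ and the profile of part (b), with $\zeta\le N^{-2}$. Add a copy of each entrant, who bids zero, and pad the market as before. The second price auctions earn at least $2NV\ge r^3/16$, while $r^2\le R\le6r^2$.

Each of the $4N$ original bidders gains at most $3N\zeta$ by deviating. The proof of Lemma 6 applies to a copy, and bounds her gain by $2\delta V+2N\zeta=O(1/r)$. The sum of all gains is $O(r)$. $\square$

## 5 Conclusion

When independent additive bidders choose the distributions on which the optimal Bayesian auction is computed, the price of anarchy is $\Theta(\sqrt{\min(n,m)})$. It is constant if the seller optimizes each item separately. Enlarging the class of mechanisms thus causes an unbounded worst-case loss, which gives a quantitative form to the argument for simple auctions.

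Our lower bound concerns the worst equilibrium, and the revenue loss in Corollary 1 is proved only for approximate equilibria. We do not know whether that revenue loss can occur in an exact equilibrium. The price of anarchy for a seller restricted to dominant-strategy mechanisms also remains open.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Add an index $0$ for non-participation, with $q_0=0$ and $c_0=\mu_0=0$. Let $C$ be the convex hull of the $\psi_j$. Fix $\gamma\in(0,1)$, and a constant $L>1$ larger than $b\cdot q_j-c_j$ for all $b\in C$ and all $j$.

**A fixed point.** For each $j\ge1$, consider four variables:

- a markup $\mu_j\in[0,L]$;
- a bid $b_j\in C$;
- a mass $f_j\in[0,1]$;
- a probability vector $(\Lambda_{jl})_l$ on $\{0,\dots,J\}\setminus\{j\}$.

Define $p_j=c_j+\mu_j$ and

$$g_{jl}=b_j\cdot(q_l-q_j)-p_l+p_j,\qquad G_j=\max_{l\ne j}\min(g_{jl},\ \mu_j-\mu_l-\gamma),\qquad F_j=w_j+\sum_{i\ge1}f_i\Lambda_{ij},$$

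with $\Lambda_{jj}=0$. Update the variables as follows:

- $\mu_j$ becomes the projection of $\mu_j-G_j$ on $[0,L]$;
- $b_j$ becomes $(w_j\psi_j+\sum_if_i\Lambda_{ij}b_i)/F_j$;
- $f_j$ becomes $\min(1,F_j)$;
- $(\Lambda_{jl})_l$ becomes any distribution on the indices that attain $G_j$.

This correspondence maps a compact convex set into itself. It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we now consider.

If $\mu_j=0$, then $G_j\le-\gamma$ and the update raises $\mu_j$. If $\mu_j=L$, the term $l=0$ gives $G_j>0$ and the update lowers $\mu_j$. So $\mu_j$ is interior and $G_j=0$. Consequently,

$$\Lambda_{jl}>0\quad\Longrightarrow\quad g_{jl}\ge0\ \text{ and }\ \mu_l\le\mu_j-\gamma .$$

The Markov chain with initial law $w$ and transitions $\Lambda$, stopped at $0$, therefore has no cycles. By induction on decreasing markups, $F_j$ is the probability that it visits $j$. Hence $f_j=F_j$, that is,

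$$f_j=w_j+\sum_if_i\Lambda_{ij},\qquad f_jb_j=w_j\psi_j+\sum_if_i\Lambda_{ij}b_i.\tag{7}$$

**Incentives.** We show that $g_{jl}\le\gamma$ for all $l$, again by induction on decreasing $\mu_j$. If $\mu_j-\mu_l>\gamma$, then $G_j=0$ forces $g_{jl}\le0$.

Otherwise, consider the affine function $b\mapsto b\cdot(q_l-q_j)-p_l+p_j$. At $\psi_j$, it is at most $\mu_j-\mu_l\le\gamma$ by the hypothesis of the lemma. At any $b_i$ with $\Lambda_{ij}>0$, it equals $g_{il}-g_{ij}$, which is at most $\gamma$ by induction. By (7), $b_j$ is a convex combination of these points. So $g_{jl}\le\gamma$.

**The limit.** Let $\gamma\to0$ along a sequence on which the fixed points converge. In the limit, (7) holds, all $g_{jl}\le0$, and $g_{jl}=0$ whenever $\Lambda_{jl}>0$. In particular, $(q_j,p_j)_j$ is truthful.

For any rule $(q'_j,p'_j)_j$, extended by $q'_0=0$ and $p'_0=0$, equation (7) gives

$$\sum_{j\ge1}\sum_lf_j\Lambda_{jl}\big(b_j\cdot(q'_j-q'_l)-p'_j+p'_l\big)=\sum_{j\ge1}w_j(\psi_j\cdot q'_j-p'_j).$$

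The left side is nonnegative if the rule is truthful, and zero for $(q_j,p_j)_j$. This proves both parts. $\square$

### A.2 Proof of Lemma 2

We use Kantorovich duality in the following form (Santambrogio, 2015, Chapter 1). Given two probability measures on compact metric spaces and a continuous function $H$ on their product, there is a coupling that maximizes $\mathbb EH$. There are also continuous functions $\alpha,\chi$ with $\alpha(x)+\chi(y)\ge H(x,y)$ everywhere, and with equality almost surely under that coupling.

If $\eta\ge1$, selling nothing suffices. Let $\eta<1$, and let $\mathcal M$ be an optimal mechanism.

**The coupling.** Fix a bidder, with bid $B$, interim rule $(q,p)$ and apparent surplus $s$. Write $o(b)=(q(b),p(b))$. This function is bounded on the set where truthfulness holds. Let $b^-$ have coordinates $(b_k-\rho_k)^+$ for $k\in S$ and $b_k$ otherwise. Set

$$H\big(b,(q,p)\big)=\big(b^-\cdot q-(1-\eta)p\big)^+ .$$

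Apply duality to the laws of $B$ and $o(B)$. We obtain functions $\alpha,\chi$ and a *surrogate* $B'$, distributed as $B$, such that $(B,o(B'))$ is an optimal coupling. Normalize so that $\min\chi=0$. Then $\alpha\ge0$, since $H\ge0$.

**The mechanism.** Draw each bidder's surrogate $b'$ from its conditional law given her bid $b$, and run $\mathcal M$ on the surrogates. Call a bidder *active* if $H(b,o(b'))>0$. An inactive bidder gets nothing and pays nothing.

An active bidder gets her surrogate's items, except the items $k\in S$ with $b_k\le\rho_k$. She pays $(1-\eta)p(b')+\chi(o(b'))$, plus $\rho_k$ for each item $k\in S$ that she receives.

The surrogates are independent and have the original laws. So, whatever a bidder of type $b$ reports, her apparent surplus given $b'$ is either $0$ or at most $H(b,o(b'))-\chi(o(b'))$. Both are at most $\alpha(b)$.

If she reports $b$, she gets exactly $\alpha(b)$ almost surely. When she is active, this is the equality case of duality. When she is inactive, $\alpha(b)+\chi(o(b'))=0$, so $\alpha(b)=0$. The mechanism is therefore truthful.

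**The revenue.** Comparing with the coupling $B'=B$ gives

$$\mathbb EH(B,o(B'))\ge\mathbb E\Big[s(B)+\eta p(B)-\sum_{k\in S}\rho_kq_k(B)\Big].$$

Truthfulness of $\mathcal M$ gives $H(B,o(B'))\le s(B)+\eta p(B')\mathbf 1_{\text{active}}$. Combine the two inequalities and sum over bidders. Since each item is allocated at most once,

$$\sum\mathbb E[p(B')\mathbf 1_{\text{active}}]\ge R'-\rho(S)/\eta .$$

The revenue is at least $1-\eta$ times the left side, which proves the lemma. $\square$

## B Proofs for Section 4

### B.1 The reference rule and the proof of Lemma 5

We define a *reference rule* for a slot with $\nu\in\{2,3\}$ incumbents. The case $\nu=2$ is used in Appendix B.2.

**The slot.** If some bid is high, the highest rank wins. Thus $q(u)=u^{\nu-1}$. If all bids are low, one of them wins, by a symmetric rule that depends only on the parities and satisfies $\lambda_eq_e=\lambda_oq_o$.

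Such a rule exists. A uniform draw gives $\lambda_eq_e<\lambda_oq_o$. Priority to even bids gives $q_o=w_o^{\nu-1}/\nu$ and $q_e\ge2^{1-\nu}/\nu$, which reverses the inequality for large $r$. A mixture of the two gives equality.

By symmetry, $Q$ equals $Q_\nu=1/(\nu2^\nu)$. Hence $\lambda_eq_e=\lambda_oq_o=2Q_\nu$.

**Tokens and payments.** An odd bid gets each token of its code with probability $x_\nu=hq_o/\varepsilon$. Other bids get no tokens. Payments are set so that low bids have zero apparent surplus and high bids have

$$s(u)=2Q_\nu+\int_{1/2}^uq\,t' .$$

**Truthfulness.** Note that $q(u)\ge2^{1-\nu}\ge q_\pi$.

- A high bid does not gain by imitating another high bid, since $q$ is increasing.
- A high bid that imitates a low bid gets $2Q_\nu+(t(u)-3)q_\pi\le s(u)$.
- A low bid that imitates rank $u$ gets $s(u)-(t(u)-3+\lambda_\pi)q(u)\le2Q_\nu-\lambda_\pi q(u)\le0$.
- An even bid that imitates an odd bid gets at most $hq_o-\varepsilon x_\nu=0$, because the two codes differ.
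- In any other imitation between low bids, the imitator values the slot and the offered tokens no more than the imitated bid does. So she gets at most $0$.

By (5), this rule has $\Delta=0$. Tokens go only to bids of $\varepsilon$, so each incumbent pays exactly $\mathbb E[\psi q]+\varepsilon T$.

**Feasibility.** Say that an incumbent *claims* a token if her bid is odd and the token is in her code. This has probability $c=w_o/2\ge1/(4r)$. Since $cx_\nu=h^2Q_\nu/(2\varepsilon)$,

$$cx_3=\frac{1-\delta}{3N},\qquad cx_2=\frac{1-\delta}N.\tag{8}$$

**Lemma 8.** *For large $r$, each token can be allocated in either of the following ways.*

*(i) Every incumbent gets it with probability $x_3$ when she claims it.*

*(ii) One given incumbent is ignored. The other two incumbents of her slot each get it with probability $x_2$ when they claim it, and with probability $64/N$ when they bid high. Every other incumbent gets it with probability $x_3$ when she claims it.*

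*In both cases, these probabilities are conditional on the incumbent's own bid, and she gets the token for no other bid.*

*Proof.* In case (ii), serve the two special incumbents first, using disjoint ranges of one uniform random variable. This is possible because $x_2=O(1/r)$. By (8), it uses the token with probability at most $66/N$, independently of the other incumbents' bids.

If the token is still available, draw a uniform claimant among the remaining $M\in\{3N-3,3N\}$ incumbents. A given claimant is drawn with probability at least

$$\Big(1-\frac{66}N\Big)\frac{1-(1-c)^M}{Mc}\ge\frac{1-\delta}{3Nc}=x_3,$$

because $(1-c)^M\le e^{-r/2}\le34/N$. An extra coin flip lowers this probability to exactly $x_3$. $\square$

To obtain $\mathcal M^*$, use the reference rule with $\nu=3$ for every slot, and allocate tokens as in (i). Sell each unused token of pair $k$ to entrant $k$ at price $\varepsilon$. By (8), a token goes to an incumbent with probability $1-\delta$. The revenue is $NA+2N\varepsilon$, which proves Lemma 5. $\square$

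### B.2 Proof of Lemma 7

Let $\mathcal M$ be an optimal mechanism after the deviation, with revenue $R$. We call the deviator's slot *the slot*, and its other two incumbents the *partners*. All other bidders bid zero on the slot, so we may assume that they never receive it.

Let the seller attach to each low bid of a partner an independent uniform rank in $(0,1/2)$. Let $\omega$ denote the partners' bids together with their ranks $u_1,u_2$. Then $y=\max(u_1,u_2)^2$ is uniform on $(0,1)$. The larger of the partners' virtual values is

$$\Psi(y)=\max(1,\ 5-1/y).$$

With $\Psi(0)=1$, this function is continuous and nondecreasing on $[0,1]$, and $z\Psi(z)=\max(z,5z-1)$.

Let $b$ be the deviator's bid and $z=z(b)$. Let $a(b,\omega)$ be the conditional probability that $\mathcal M$ gives the slot to a partner. Then $\mathbb E_\omega a\le1-z$, so $\mathbb E_\omega[\Psi a]\le\int_z^1\Psi$. Lemma 3, applied to all incumbents but the deviator, gives

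$$R\le P+(N-1)A+\varepsilon(2N-T)+\mathbb E\int_z^1\Psi.\tag{9}$$

Fix $\eta\in(0,1)$ and put $z'=(1-\eta)z$. We build a competing truthful mechanism. Since values are additive, we may allocate the slot separately from the other items.

**Step 1: the slot.** Given $(b,\omega)$, each partner keeps $1-\eta$ times her conditional probability under $\mathcal M$. The partners also share an extra probability $e(b,\omega)$, with $\mathbb E_\omega e=\eta$. It must not exceed the *room* $1-(1-\eta)a(b,\omega)$, which is at least $\eta$.

- If $z'\le1/4$, take $e=\eta$ and share it by the reference rule with $\nu=2$.
- If $z'>1/4$, the total room on $\{y>z'\}$ is at least $(1-z')-(1-\eta)(1-z)=\eta$. First put $\eta$ on $\{y>z\}$. Then spread the remaining mass $\eta z$ over $\{y>z'\}$, in proportion to the room left. Give all of $e$ to the partner of higher rank. Her bid is high, since $y>1/4$.

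In both cases,

$$\mathbb E_\omega[\Psi e]\ge\eta\Big(\int_z^1\Psi+z\Psi(z')\Big).\tag{10}$$

In the first case, this holds because $\Psi(z')=1\le\Psi$.

Given $b$, the slot remains free with probability $(1-\eta)(1-\mathbb E_\omega a)\ge z'$. So we can give it to the deviator with probability exactly $z'$.

**Step 2: the other items.** With probability $1-\eta$, allocate them as in $\mathcal M$. With probability $\eta$, use the reference rule with $\nu=3$ on the other $N-1$ slots, and allocate tokens as in Lemma 8(ii), ignoring the deviator.

In this second branch, a token awarded to an odd bid of a partner is kept only with probability $\kappa=\mathbb P(z'\le1/4)$, by an independent coin flip. All unused tokens are sold to entrants at price $\varepsilon$.

Every bidder other than the partners pays the corresponding mixture of payments. The deviator pays nothing in the second branch. The interim rules of these bidders are convex combinations of truthful rules, hence truthful.

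**Step 3: the partners' incentives.** A partner's interim allocation is now the sum of three terms:

1. $1-\eta$ times her allocation in $\mathcal M$;
2. $\eta\kappa$ times the reference allocation with $\nu=2$;
3. for high bids only, an extra probability $g(u)\ge0$ of the slot, with $\int_{1/2}^1g\le\eta$, and an extra probability $64\eta/N$ of each token.

The first two terms, with the corresponding payments, form a truthful interim rule. Let $q^0(u)$ and $s^0(u)$ be its slot probability and apparent surplus on high bids. The function $q^0$ is nondecreasing.

Let $q^1$ be the nondecreasing rearrangement of $q^0+g$ on $(1/2,1)$. Rearrangement preserves order and integrals, and $\psi$ is increasing. Hence

$$q^1\ge q^0\ \text{ a.e.},\qquad\int(q^1-q^0)\le\eta,\qquad\int\psi\,(q^1-q^0)\ge\int\psi g.\tag{11}$$

The seller can implement $q^1$. Since $q^1$ and $q^0+g$ have the same distribution, there is a coupling of two uniform ranks $u,u'$ in $(1/2,1)$ with $(q^0+g)(u')=q^1(u)$. When allocating the slot, she replaces each partner's high rank $u$ by an independent draw of $u'$ given $u$. Such a replacement changes no other bidder's interim rule.

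Leave the payments of low bids as in the first two terms. Set the payments of high bids so that their apparent surplus is

$$s^1(u)=s^0(u)+\int_{1/2}^u(q^1-q^0)\,t' .$$

Since $0\le t'\le4$, (11) gives $s^0\le s^1\le s^0+4\eta$. We check truthfulness.

- The constraints between high bids hold because $q^1$ is nondecreasing and $(s^1)'=q^1t'$ almost everywhere.
- High bids neither leave nor imitate low bids, because $s^1\ge s^0$.
- The constraints that involve only low bids are unchanged.
- A low bid that imitates rank $u$ gets $s(u)-(t(u)-3+\lambda_\pi)q(u)$, minus $\varepsilon$ times the expected number of offered tokens outside her code. There are $N$ tokens outside her code. So passing from $(q^0,s^0)$ to the new rule increases this quantity by at most $4\eta-64\varepsilon\eta\le0$.

The new mechanism is therefore truthful.

**Step 4: the revenue.** By Fubini's theorem, the change in Step 3 raises a partner's expected payment by $\int\psi(q^1-q^0)$, plus $\varepsilon$ per extra token. The reference rule also collects the virtual value, plus $\varepsilon$ per token. By (11), the extra probability $e$ thus brings at least $\mathbb E[\Psi e]$. Every token of the second branch brings $\varepsilon$.

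By (10), the new revenue is at least

$$(1-\eta)R+\eta\Big((N-1)A+2N\varepsilon+\mathbb E\int_z^1\Psi+\mathbb E[z\Psi(z')]\Big).$$

Since $\mathcal M$ is optimal, the expression in the large parentheses is at most $R$. Comparing with (9) gives

$$P\ge\varepsilon T+\mathbb E\big[z\,\Psi((1-\eta)z)\big].$$

Letting $\eta\to0$ proves the bound on $P$.

Finally, let $X\in\{1,5\}$ be the deviator's value for the slot. Her utility is

$$\mathbb E[Xz]+\varepsilon T-P\le\mathbb E\big[Xz-\max(z,5z-1)\big]\le\mathbb P(X=5)=\tfrac12 .\qquad\square$$
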